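\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\hind{\hangindent=2pc\hangafter=1}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sect}[1]{\bigskip\begin{center}#1\end{center}\medskip}
\newcommand{\qed}{\hfill$\Box$\medskip}
\begin{document}

\title{BURG ESTIMATORS PREDICT BETTER THAN LEAST SQUARES TO SECOND ORDER IN GAUSSIAN AUTOREGRESSIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule
\bigskip

{\bf Abstract.\/}
The Burg and least squares estimators of a stationary autoregression agree in bias and variance to order $1/n$. We show that the next term separates them. In every stationary Gaussian AR($p$) model, with known or unknown mean, the expected one-step prediction error of least squares on an independent realization exceeds that of the Burg estimator by
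\[
\frac{\sigma^2}{n^2}\Big\{\frac{p(p-1)}2+\sum_{l=1}^p\frac{\zeta_l^2}{1-\zeta_l^2}\Big\}+o(n^{-2}),
\]
where the $\zeta_l$ are the characteristic roots. The constant is positive except when $p=1$ and the series is white noise. The corresponding loss of the Burg estimator relative to exact maximum likelihood is also found, and it is unchanged by overfitting. For known mean, geometrically decaying partial autocorrelations and truncated loss, the advantage over least squares holds for large $n$ at all orders $2\le p\le n/(\log n)^K$, with $K$ a constant. If also $p\ge\sqrt n(\log n)^K$, the Burg fit is the better predictor with probability tending to one.

\sect{1. INTRODUCTION AND SUMMARY}

Tj\o stheim and Paulsen (1983) traced the poor performance of the Yule-Walker estimator to its bias, and observed in simulations that the Burg estimator behaves like least squares. Zhang and McLeod (2006) used computer algebra to show that these two estimators have the same bias to order $1/n$ in models of low order. Hainz (1994) obtained this equality for general order. Since the asymptotic variances also agree, the theory has so far produced a tie. The Burg estimator is recommended because it always lies in the admissible region. Least squares methods are recommended because the Burg estimator can displace sharp spectral peaks (Swingler, 1980; Marple, 1980).

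Which estimator is the more accurate? The answer lies in the term of order $n^{-2}$ of the mean-square error, the same order as the squared bias. We settle the question for Gaussian models of every order, with accuracy measured by prediction error. Let $\zeta_1,\dots,\zeta_p$ be the characteristic roots, let $w$ be the spectral density, and put
\begin{equation}\label{GH}
G=\frac{p(p-1)}2+\sum_{l}\frac{\zeta_l^2}{1-\zeta_l^2},\qquad
H=\sum_{l,m}\frac{\zeta_l\zeta_m}{1-\zeta_l\zeta_m}
=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\frac{d\log w}{d\theta}\Big)^2d\theta .
\end{equation}
Theorem 3 shows that, for a fixed stationary Gaussian model, the expected prediction error exceeds that of exact maximum likelihood by the following multiples of $\sigma^2/n^2$, up to $o(n^{-2})$.
\begin{center}
\begin{tabular}{lc}
\hline
Burg & $H$\\
forward-backward least squares & $(G+H)/2$\\
least squares & $G+H$\\
\hline
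\end{tabular}
\end{center}
For $p\ge2$ we have $G>0$ throughout the admissible region. Overfitting adds zero roots, so it leaves $H$ unchanged while $G$ grows like $p^2/2$. Theorem 4 carries the comparison with least squares to orders almost proportional to $n$, when the mean is known and the partial autocorrelations decay geometrically.

The dominance does not follow from an ordering of covariance matrices, since the Burg estimator can be worse for individual coefficients (\S5). It comes from an exact formula for the end effects in the Burg recursion, Theorem 2, which is the main new tool.

Higher-order expansions for related estimators in the AR(1) model are given by Ochi (1983) and Taniguchi (1991). The higher-order optimality of maximum likelihood is also a familiar principle (Hosoya, 1979; Taniguchi, 1991), and we claim no novelty for it. For general $p$, the closest work known to us is that of Broersen and Wensink (1993). From simulations they proposed the variances $1/(n+1-j)$, $1/(n+1.5-1.5j)$ and $1/(n+2-2j)$ for an overfitted coefficient of order $j$ under the three methods in the table. For white noise, the differences in prediction error implied by these empirical formulas agree with Theorem 3 at order $n^{-2}$. They do not describe the dependence on the parameters.

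\sect{2. ASYMPTOTIC MEAN-SQUARE ERRORS AND COVARIANCES}

Let $z_1,\dots,z_n$ be observations from the stationary model $z_t=\phi_1z_{t-1}+\dots+\phi_pz_{t-p}+a_t$, where the $a_t$ are independent $N(0,\sigma^2)$. Write
\[
A(x)=1-\sum_j\phi_jx^j=\prod_{l=1}^p(1-\zeta_lx),\qquad |\zeta_l|<1 .
\]
Zero and repeated roots are allowed. Let $\gamma_h$ be the autocovariances, $\kappa_j$ the partial autocorrelations and $\Gamma_m$ the covariance matrix of $m$ consecutive observations. Put $I=\Gamma_p/\sigma^2$. If $\hat\phi$ is used to predict an independent realization one step ahead, the mean-square error is $\sigma^2(1+L)$, where
\[
L=(\hat\phi-\phi)'I(\hat\phi-\phi).
\]
In the unknown mean case each estimator is applied to $z_t-\bar z$, and we may still take the true mean to be zero. The model is fixed until \S4.

For $k=(k_1,\dots,k_p)$, the Durbin-Levinson recursion is
\begin{equation}\label{lev}
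A_0=1,\qquad A_j(x)=A_{j-1}(x)-k_jx^jA_{j-1}(1/x).
\end{equation}
With $A_{j,a}$ denoting the coefficients of $A_j$, the forward and backward errors at stage $j$ are $f_t=\sum_aA_{j-1,a}z_{t-a}$ and $b_t=\sum_aA_{j-1,a}z_{t-j+a}$. Put
\[
N_j=\sum_{t=j+1}^nf_tb_t,\qquad \tilde N_j=\frac12\sum_{t=j+1}^n(f_t^2+b_t^2).
\]
The Burg estimator (B) takes $k_j=N_j/\tilde N_j$ successively and reads $\hat\phi$ from $A_p$. When $k=\kappa$, the recursion gives the best predictor of each order $j$, whose error variance we denote by $v_j$. Least squares (LS) regresses $z_t$ on $z_{t-1},\dots,z_{t-p}$ for $t>p$. Forward-backward least squares (FB) adds to this sum of squares the one for the reversed series. Exact maximum likelihood (ML) minimizes
\begin{equation}\label{lik}
n\log\sigma^2+\lambda(\phi)+Q(\phi)/\sigma^2
\end{equation}
over the admissible region. Here, with $\phi_0=-1$ (Champernowne, 1948),
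\[
Q(\phi)=\sum_{a,b=0}^p\phi_a\phi_b\sum_{t=1}^{n-a-b}z_{t+a}z_{t+b},\qquad
\lambda(\phi)=\log\det I=\sum_{k\ge1}\frac{m_k^2}k,\qquad m_k=\sum_l\zeta_l^k .
\]

Following Zhang and McLeod (2006), we regard an estimator as a function of unbiased autocovariance estimators. Let $S$ be the vector with entries
\[
S_{h,a,b}=\frac1{n-h-a-b}\sum_{t=1+a}^{n-h-b}z_tz_{t+h},\qquad 0\le h,a,b\le p .
\]
For $c=(c_0,\dots,c_p)$ let $\iota c$ have $(h,a,b)$ entry $c_h$, so that $\E S=\iota\gamma$. We call $\hat\phi$ {\it regular\/} if
\begin{itemize}
\item[(i)] $\hat\phi=\Psi(S,1/n)$ whenever $(S,1/n)$ is in a fixed neighbourhood of $(\iota\gamma,0)$, on which $\Psi$ is smooth;
\item[(ii)] $\Psi(\iota c,1/n)$ solves the Yule-Walker equations with autocovariances $c$;
\item[(iii)] $\E|\hat\phi|^4$ grows at most polynomially in $n$.
\end{itemize}
Its {\it linear part\/} is $T=\partial_S\Psi(\iota\gamma,1/n)(S-\iota\gamma)$. In the unknown mean case $S$ is mean-corrected in (i), but not in the definition of $T$.

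All four estimators are regular. Conditions (i) and (ii) are immediate for LS and FB, and follow from the Durbin-Levinson algorithm for B. For ML, if $S$ is near $\iota\gamma$ and $n$ is large, then $Q/n$ is a uniformly convex quadratic with a positive minimum near $\phi$. Since $\lambda\ge0$, the global minimizer of $\log(Q/n)+\lambda/n$ is near $\phi$, and the implicit function theorem gives (i). When $S=\iota c$, the log-likelihood equals its expectation under the AR($p$) model with autocovariances $c$, which gives (ii).

The estimators B and ML are bounded. For LS and FB, the matrix of the normal equations dominates $\frac12\sum_{i\le M}\xi_i\xi_i'$, where the $\xi_i$ are differences of $2M$ fixed disjoint lag vectors taken in pairs. These differences are unaffected by mean correction, and their joint density is at most a multiple of a spherical normal density. For large fixed $M$ the inverse therefore has finite eighth moments, as for a Wishart matrix. This gives (iii).

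\medskip
{\sc Theorem 1.\/} For a regular estimator, with known or unknown mean,
\[
\E(\hat\phi-\phi)(\hat\phi-\phi)'=\Var T+M_n+O(n^{-5/2}),
\]
where in each of the two cases $M_n$ is the same for all regular estimators. The linear parts of any two regular estimators differ by $O(1/n)$ in $L^2$.

\medskip
{\sc Proof.\/} Put $c_h=S_{h,0,0}$, $y=c-\gamma$ and $d=S-\iota c$. Each entry of $d$ has the form $\sum_t\omega_tz_tz_{t+h}$ with $\sum\omega_t=0$ and $\sum|\omega_t|=O(1/n)$. Thus $y=O(n^{-1/2})$ and $d=O(n^{-1})$ in every $L^r$. In particular $S$ leaves the neighbourhood in (i) with probability smaller than any power of $1/n$. By (iii) and Taylor's theorem, in $L^2$,
\[
\hat\phi-\phi=Y_1(y)+Y_2(y,y)+Y_3(y,y,y)+\Lambda_1(d)+\Lambda_2(y,d)+O(n^{-2}).
\]
The maps are multilinear with bounded coefficients, and by (ii) the $Y_m$ do not depend on the estimator. Since $T=Y_1(y)+\Lambda_1(d)$, the last assertion follows.

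Multiply out the expansion. Apart from $TT'$, the only terms larger than $O(n^{-5/2})$ that depend on the estimator are products of two entries of $y$ and one of $d$. By Isserlis' formula and $\sum|\gamma_h|<\infty$, these have expectation $O(n^{-3})$.

Mean correction changes each entry of $S$ by $-\bar z^2+\bar z\ell$, where $\ell$ is a linear form in $z$ whose coefficients have absolute sum $O(1/n)$. The term $-\bar z^2$ is common to all entries and cancels from $d$. The new terms depending on the estimator are therefore of the forms $y_h\bar z\ell$ and $\bar z^2d$. By Isserlis' formula these also have expectation $O(n^{-3})$.\qed

We next find the linear part of the Burg estimator. Take $k=\kappa$. A change in $k_1,\dots,k_{j-1}$ alters $f_t$ and $b_t$ by combinations of $z_{t-1},\dots,z_{t-j+1}$, and these variables are uncorrelated with $f_t$ and $b_t$. Such a change has no first-order effect on $\E N_j$ or $\E\tilde N_j$. Hence the linear part of $\hat\kappa_j$ is
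\begin{equation}\label{Tj}
T_j=\frac1{n-j}\sum_{t=j+1}^ng_j(t),\qquad
g_j(t)=\frac{f_tb_t-\kappa_j(f_t^2+b_t^2)/2}{v_{j-1}} .
\end{equation}

We work with series $F$ in integer or half-integer powers of $x=e^{i\theta}$, with geometrically decaying coefficients. Write $[F]_h$ for the coefficient of $x^h$, $\av F=[F]_0$ and $D=x\,d/dx$. For real coefficients, the complex conjugate is $\bar F(x)=F(1/x)$. Normalize the spectral density as $w=\sum\gamma_hx^h=\sigma^2/(A\bar A)$. Then
\begin{equation}\label{dlog}
D\log w=\sum_{k\ge1}m_k(x^k-x^{-k}),
\end{equation}
which also shows that both expressions for $H$ in (\ref{GH}) equal $\sum m_k^2$. Define
\[
s_j=(x^j\bar A_{j-1}^2+x^{-j}A_{j-1}^2-2\kappa_jA_{j-1}\bar A_{j-1})/v_{j-1},\qquad
\mu_j(x)=\sum_{h\ge1}[s_jw]_hx^h .
\]

\medskip
{\sc Theorem 2.\/} For $1\le i,j\le p$, up to an error exponentially small in $n$,
\begin{equation}\label{cov}
\Cov(T_i,T_j)=\frac12\Big(\frac1{n-i}+\frac1{n-j}\Big)V_{ij}-\frac{B_{ij}}{(n-i)(n-j)},
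\end{equation}
where $V_{ij}=\av{\mu_i\bar\mu_j}$ and
\begin{equation}\label{B}
B_{ij}=-\av{\mu_i\mu_jD\log w}=\sum_{l=1}^p\mu_i(\zeta_l)\mu_j(\zeta_l).
\end{equation}

\medskip
{\sc Proof.\/} Choose real $\alpha,\beta$ with $\alpha^2+\beta^2=1/v_{j-1}$ and $2\alpha\beta=\kappa_j/v_{j-1}$. Then
\[
g_j(t)=(\alpha f_t-\beta b_t)(\alpha b_t-\beta f_t)
=\Big(\sum_r\pi_rz_{\tau+r}\Big)\Big(\sum_r\pi_rz_{\tau-r}\Big),
\]
where $\tau=t-j/2$ is the centre of the window and $r$ runs from $-j/2$ to $j/2$ in unit steps. Put $\Pi_j=\sum\pi_rx^r$. Then $s_j=\Pi_j^2+\bar\Pi_j^2$ and $\av{\Pi_j^2w}=\E g_j=0$, so
\begin{equation}\label{sw}
s_jw=\mu_j+\bar\mu_j .
\end{equation}

By symmetry we may assume $i\le j$. Let $R=\Pi_jw$. The coefficient $[R]_r$ is the covariance of $\alpha f_t-\beta b_t$ with $z_{\tau+r}$, and so vanishes for $|r|<j/2$. Thus $R=R_++R_-$, where $R_+$ has only powers $\ge j/2$ and $R_-$ has only powers $\le-j/2$.

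By Isserlis' formula, terms $g_i$ and $g_j$ whose centres differ by $h$ have covariance
\[
C(h)=\sum_{X}[XR]_h[XR]_{-h},
\]
where $X$ runs over $\Pi_i$ and $\bar\Pi_i$. This is zero for $|h|<(j-i)/2$. For the other possible values of $h$, the number of such pairs in (\ref{Tj}) is the positive part of $n-(i+j)/2-|h|$. Since $C(h)$ decays geometrically, (\ref{cov}) holds with $V_{ij}=\sum C(h)$ and $B_{ij}=\sum|h|C(h)$. By (\ref{sw}),
\[
\sum_hC(h)=\av{s_i\Pi_j^2w^2}=\tfrac12\av{s_is_jw^2}=\av{\mu_i\bar\mu_j}.
\]

Because $i\le j$, the series $XR_+$ has no negative powers and $XR_-$ has no positive powers. Integration by parts therefore gives
\begin{align*}
\sum_h|h|C(h)&=2\sum_X\av{XR\,D(XR_+)}=2\av{s_iR\,DR_+}+\av{RR_+\,Ds_i}\\
&=\av{s_i(R\,DR_+-R_+DR)}=\av{(\mu_i+\bar\mu_i)Z},
\end{align*}
where $Z=(R\,DR_+-R_+DR)/w$. Using $R=\Pi_jw$ and $R_+=R-R_-$, we can write $Z$ in two ways:
\begin{align*}
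Z&=(\Pi_jDR_+-R_+D\Pi_j)-\Pi_jR_+D\log w\\
 &=-(\Pi_jDR_--R_-D\Pi_j)+\Pi_jR_-D\log w .
\end{align*}
The first bracket has no negative powers, so it contributes nothing to $\av{\mu_iZ}$. The second has no positive powers, so it contributes nothing to $\av{\bar\mu_iZ}$. In the latter term replace $x$ by $1/x$, which changes the sign of $D\log w$. We obtain
\[
\sum_h|h|C(h)=-\av{\mu_i\,(\Pi_jR_++\bar\Pi_j\bar R_-)\,D\log w}.
\]
The series $\Pi_jR_++\bar\Pi_j\bar R_-$ has real coefficients and no negative powers, and adding its conjugate gives $s_jw$. By (\ref{sw}) it equals $\mu_j$. This proves the first equality in (\ref{B}). The second follows from (\ref{dlog}), since $\sum_km_k[\mu_i\mu_j]_k=\sum_l\mu_i(\zeta_l)\mu_j(\zeta_l)$.\qed

\sect{3. PREDICTION ERROR OF BURG ESTIMATORS IN AR($p$)}

{\sc Theorem 3.\/} In every fixed stationary Gaussian AR($p$) model, with known or unknown mean,
\begin{align}
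\E L_{\rm LS}-\E L_{\rm B}&=G/n^2+O(n^{-5/2}),\label{main}\\
\E L_{\rm B}-\E L_{\rm ML}&=H/n^2+O(n^{-5/2}),\label{ml}\\
\E L_{\rm FB}-\E L_{\rm ML}&=(G+H)/(2n^2)+O(n^{-5/2}).\label{fb}
\end{align}
Every regular estimator satisfies $\E L\ge\E L_{\rm ML}-O(n^{-5/2})$. Moreover $G>0$, except that $G=0$ when $p=1$ and $\phi_1=0$.

\medskip
{\sc Proof.\/} By Theorem 1 it suffices to compare the values of $\E\,T'IT$. For least squares, $T=I^{-1}U_f/(n-p)$, where $U_f=\sigma^{-2}\sum_{t>p}(z_{t-1},\dots,z_{t-p})'a_t$. Hence $\E\,T'IT=p/(n-p)$.

Let ${\cal H}$ be the complex span of $e_a=x^a/A(x)$, $1\le a\le p$, with inner product $\av{F_1\bar F_2}$. The Gram matrix of the $e_a$ is $I$. We use the classical Takenaka-Malmquist orthonormal basis of ${\cal H}$,
\[
\psi_r(x)=\frac{x(1-|\zeta_r|^2)^{1/2}}{1-\bar\zeta_rx}\prod_{l<r}\frac{x-\zeta_l}{1-\bar\zeta_lx},
\]
and its Christoffel-Darboux formula
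\[
\sum_r\psi_r(x)\overline{\psi_r(\xi)}=x\bar\xi\,\frac{1-\Theta(x)\overline{\Theta(\xi)}}{1-x\bar\xi},\qquad
\Theta(x)=\prod_{l=1}^p\frac{x-\zeta_l}{1-\bar\zeta_lx}.
\]
Such bases are a standard tool for first-order variances (Ninness, Hjalmarsson and Gustafsson, 1999; see also Xie and Ljung, 2004). Put $x=\bar\xi=\zeta_l$ and sum over $l$. For any basis $h_1,\dots,h_p$ of ${\cal H}$ with real coefficients and Gram matrix $M$, this gives
\begin{equation}\label{ker}
\sum_l\sum_{i,j}(M^{-1})_{ij}h_i(\zeta_l)h_j(\zeta_l)=\Omega,\qquad
\Omega=\sum_l\frac{\zeta_l^2}{1-\zeta_l^2}.
\end{equation}

Consider the Burg estimator. Its linear part is $\Phi(T_1,\dots,T_p)'$, where $\Phi=\partial\phi/\partial\kappa$. By the last assertion of Theorem 1, $\Phi V\Phi'=I^{-1}$. Thus $V$ is invertible and $\Phi'I\Phi=V^{-1}$. Also $\mu_j\in{\cal H}$, because $A\mu_j$ has only positive powers, while $A\mu_j=\sigma^2s_j/\bar A-A\bar\mu_j$ has no power above $p$. So the $\mu_j$ form a basis of ${\cal H}$ with Gram matrix $V$, and (\ref{B}) and (\ref{ker}) give
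\begin{equation}\label{trace}
\tr(V^{-1}B)=\Omega .
\end{equation}
Let $\Xi$ be the diagonal matrix with entries $1/(n-j)$. By Theorem 2, up to an exponentially small error,
\begin{equation}\label{linB}
\E\,T'IT=\sum_{j=1}^p\frac1{n-j}-\tr(V^{-1}\Xi B\Xi).
\end{equation}
This equals $p/(n-p)-G/n^2+O(n^{-3})$, which proves (\ref{main}).

For $p=1$ we have $G=\phi_1^2/(1-\phi_1^2)$. In general, taking real parts in (\ref{GH}) gives
\begin{equation}\label{pos}
G=\frac{p(p-2)}2+\frac12\sum_{l=1}^p\frac{1-|\zeta_l|^4}{|1-\zeta_l^2|^2},
\end{equation}
which is positive for $p\ge2$.

Next consider maximum likelihood. By (\ref{lik}), the $\phi$-block of the information matrix is
\[
{\cal F}_{ab}=(n-a-b)I_{ab}+\tfrac12\partial_a\partial_b\lambda .
\]
The first and second derivatives of $-\log A=\sum m_kx^k/k$ with respect to $\phi$ are $e_a$ and $e_ae_b$. Therefore
\[
\tfrac12\partial_a\partial_b\lambda=\av{\bar e_aDe_b}+\sum_le_a(\zeta_l)e_b(\zeta_l).
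\]
Multiply by $I^{-1}$ and take the trace. The second term gives $\Omega$ by (\ref{ker}), and the first gives $\sum_r\av{\bar\psi_rD\psi_r}$. On the unit circle $|\psi_r|^2$ is the Poisson kernel at $\zeta_r$, and $D\psi_r/\psi_r=(1-\bar\zeta_rx)^{-1}+\sum_{l<r}|\psi_l|^2$. Hence
\[
\sum_r\av{\bar\psi_rD\psi_r}
=\sum_r\frac1{1-|\zeta_r|^2}+\sum_{l<r}\Big(1+2\,{\rm Re}\,\frac{\zeta_r\bar\zeta_l}{1-\zeta_r\bar\zeta_l}\Big)
=\frac{p(p+1)}2+H .
\]
Since $\sum_{a,b}(I^{-1})_{ab}(a+b)I_{ab}=p(p+1)$, it follows that
\begin{equation}\label{info}
{\cal F}=(n-p)I+{\cal F}_0,\qquad \tr(I^{-1}{\cal F}_0)=G+H .
\end{equation}
Here ${\cal F}_0$ is the information in the first $p$ observations.

The likelihood equations are affine in $S$. The linear part of ML is therefore the $\phi$-component of the inverse information matrix times the score. The information about $\sigma^2$ is of order $n$ and the cross-information is $O(1)$, so $\Var T={\cal F}^{-1}+O(n^{-3})$. By (\ref{info}),
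\[
\E\,T'IT=p/(n-p)-(G+H)/n^2+O(n^{-3}),
\]
which proves (\ref{ml}). By (ii), $\phi+T$ is locally unbiased for every regular estimator. The linear part of ML attains the Cram\'er-Rao bound, so the assertion about regular estimators follows.

Finally, the linear part of FB is $I^{-1}(U_f+U_b)/\{2(n-p)\}$, where $U_b$ is $U_f$ for the reversed series. The exact score for $\phi$ equals both $U_f+u_1$ and $U_b+u_2$, where $u_1$ and $u_2$ are the scores of the first and last $p$ observations. Thus $\Var(U_f-U_b)=2{\cal F}_0$, up to an exponentially small error. The parallelogram law and (\ref{info}) give $\E\,T'IT=p/(n-p)-(G+H)/(2n^2)+O(n^{-3})$, which proves (\ref{fb}).\qed

When the mean is unknown, the prediction error contains the further term $(1-\sum\hat\phi_j)^2\bar z^2$. For two regular estimators these terms differ by $\bar z^2$ times a linear function of $d$, plus $O(n^{-5/2})$. As in Theorem 1 the expected difference is $O(n^{-5/2})$, so the comparisons apply to the total prediction error.

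In the AR(2) model, (\ref{pos}) reduces to
\[
G=\frac{1-\phi_2^2}{(1-\phi_1-\phi_2)(1+\phi_1-\phi_2)} .
\]
The three conditions that define the admissible triangle say precisely that the three factors here are positive.

\sect{4. PREDICTION ERROR WHEN THE ORDER IS LARGE}

The model and its order may now depend on $n$.

\medskip
{\sc Theorem 4.\/} Fix $0<\rho<1$, and consider Gaussian AR($p$) models with known mean and $|\kappa_j|\le\rho^j$ for all $j$. There is a constant $K=K(\rho)$ such that the following hold as $n\to\infty$, uniformly over these models.

(a) For $2\le p\le n/(\log n)^K$,
\[
\E\min(L_{\rm LS},1)-\E\min(L_{\rm B},1)=\frac G{n^2}\{1+o(1)\}.
\]

(b) For $\sqrt n(\log n)^K\le p\le n/(\log n)^K$,
\[
\frac{n^2}{p^2}(L_{\rm LS}-L_{\rm B})\longrightarrow\frac12\quad\text{in probability.}
\]
In particular, $L_{\rm B}<L_{\rm LS}$ with probability tending to one.

\medskip
We take $\sigma^2=1$ and $p\le n/10$. Constants $c,C>0$ depend only on $\rho$, and $a\lesssim b$ means $a\le C(\log n)^Cb$. By (\ref{lev}), $|A_j|\ge\prod(1-\rho^i)$ on the closed unit disc, and $|A_j|\le\prod(1+\rho^{i/2})$ for $\rho^{1/2}\le|x|\le\rho^{-1/2}$. Hence $|A|\ge c$ for $|x|\le1+c$. It follows that $|\gamma_h|\le Ce^{-c|h|}$, that $w$, $s_j$ and $D\log w$ are uniformly bounded on the circle, and that the error in Theorem 2 is uniformly exponentially small. By (\ref{pos}), $G=p^2/2+O(p)$, and $G\ge cp^2$ for $p\ge2$.

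Both estimators may be regarded as functions of a symmetric $n\times n$ array $W$ that takes the place of $zz'$. We allow complex entries. The norm $\|\cdot\|_q$ of a finite sequence will mean the $L^q$ norm of its generating function on the circle, with normalized measure. For an array put $W(x,x')=\sum W_{st}x^sx'^t$ and
\[
\|W\|_q=n^{-1}\sup_{|u|=1}\|W(x,u/x)\|_{L^q(dx)},\qquad q=2,\infty .
\]
Then $\|W\|_2\le\|W\|_\infty$, and $\|W\|_\infty$ is at most the operator norm of $W$.

\medskip
{\sc Lemma.\/} There is $r>0$ with $1/r\lesssim1$ such that, on the ball $\|W-\Gamma_n\|_\infty<r$, each of the estimators B and LS is a holomorphic function $\Psi(W)$ whose derivative satisfies $|\Psi'(W)U|\lesssim\|U\|_2$ in the Euclidean norm.

\medskip
{\sc Proof.\/} Restricting an index to an interval of length at most $n$ is convolution with a Dirichlet kernel, and multiplies any of these norms by a factor $\lesssim1$. Similarly, the discrete Fourier transform gives
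\begin{equation}\label{step}
1\{m\ge0\}=\sum_l\nu_l\xi_l^m\quad(|m|\le n),\qquad |\xi_l|=1,\quad\sum|\nu_l|\lesssim1 .
\end{equation}
Let $X,X'$ be Laurent polynomials, and let $\tilde W$ be the coefficient array of $X(x)X'(x')W(x,x')$ restricted to a rectangle in $[1,n]^2$. The diagonal sums $\sum_t\tilde W_{t+h,t}u^t$ have generating function $\tilde W(x,u/x)$. So, for $|u|=1$,
\begin{equation}\label{basic}
\Big\|\Big(n^{-1}\sum_t\tilde W_{t+h,t}u^t\Big)_h\Big\|_q\lesssim\|X\|\,\|X'\|\,\|W\|,
\end{equation}
where any one norm on the right is the $q$-norm and the other two are $\infty$-norms.

We first bound the recursion (\ref{lev}). For a sequence $X=(X_0,\dots,X_p)$ of Laurent polynomials, let $\tn X_q$ be the infimum of $\sum_m\|X^{(m)}\|_q$ over finite representations $X_j=\sum_m\eta_m^jX^{(m)}$ with $|\eta_m|=1$. The recursion says that ${\bf A}=(A_j)$ solves $(1+{\cal K}_k){\bf A}=1$, where
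\[
({\cal K}_kX)_j=\sum_{i=1}^jk_ix^iX_{i-1}(1/x).
\]
If $X_j=\eta^jX^*$, then (\ref{step}) gives $({\cal K}_kX)_j=\eta^{-1}X^*(1/x)\sum_l\nu_l\xi_l^j\,k(\eta x/\xi_l)$, where $k(x)=\sum k_ix^i$. Hence
\[
\tn{{\cal K}_kX}_q\lesssim\min\{\|k\|_\infty\tn X_q,\ \|k\|_q\tn X_\infty\}.
\]
If $(1+{\cal K}_\kappa)X=F$, induction gives $\max_j\|X_j\|_q\le\prod(1+|\kappa_i|)\tn F_q$. Each term of ${\cal K}_\kappa X$ is a step sequence in $j$, so (\ref{step}) then gives $\tn X_q\lesssim\tn F_q$. By a Neumann series, $(1+{\cal K}_k)^{-1}$ has norm $\lesssim1$ for $\|k-\kappa\|_\infty\le r_1$, where $r_1\le1$ and $1/r_1\lesssim1$. On this ball, with $\delta$ denoting a differential,
\begin{equation}\label{Abound}
\tn{\bf A}_\infty\lesssim1,\qquad
\tn{\delta{\bf A}}_q=\tn{(1+{\cal K}_k)^{-1}{\cal K}_{\delta k}{\bf A}}_q\lesssim\|\delta k\|_q .
\end{equation}

Now define the polynomial map
\[
{\cal T}(k,W)_j=k_j+\frac{N_j-k_j\tilde N_j}{(n-j)v_{j-1}} .
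\]
Here $N_j$ is the $j$th diagonal sum of $A_{j-1}(x)A_{j-1}(1/x')W(x,x')$ restricted to $[1,n]^2$. Insert representations of the two copies of ${\bf A}$. The resulting factors $(\eta\eta')^{j-1}$ only rotate the generating function in $j$. Thus (\ref{basic}) bounds $\|(N_j/n)_j\|_q$ by the product of the norms of the three arguments ${\bf A},{\bf A},W$, up to a factor $\lesssim1$, with any one of them in the $q$-norm.

For $\tilde N_j$, also expand the limits of summation that depend on $j$ by (\ref{step}), and use (\ref{basic}) at $h=0$. This writes $\tilde N_j/n$ as a combination of sequences $\xi^j$, $|\xi|=1$, whose coefficients have absolute sum obeying the same bound. That sum bounds multiplication by $(\tilde N_j/n)_j$ in either norm. The multiplier $n/\{(n-j)v_{j-1}\}$ is bounded and has bounded variation, so it costs a factor $\lesssim1$. With (\ref{Abound}), we conclude that
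\[
\|\delta{\cal T}\|_q\le M(\|\delta k\|_q+\|\delta W\|_q),\qquad 1\le M\lesssim1,
\]
when $k$ and $W$ are within $r_1$ of $\kappa$ and $\Gamma_n$ in the $\infty$-norm.

At $(\kappa,\Gamma_n)$ we have ${\cal T}=\kappa$, and $\partial_k{\cal T}=0$ by the argument leading to (\ref{Tj}). By the Schwarz lemma, $\partial_k{\cal T}$ has norm at most $1/2$, for both values of $q$, within distance $r_2=r_1/(2M)$. For $\|W-\Gamma_n\|_\infty<r=r_2/(2M)$, the map ${\cal T}(\cdot,W)$ is therefore a contraction of the ball $\|k-\kappa\|_\infty\le r_2$. Its fixed point is holomorphic in $W$ and satisfies $\|\delta k\|_2\le2M\|\delta W\|_2$. Since $|\partial{\cal T}_j/\partial k_j|\le1/2$, no $\tilde N_j$ vanishes, and the fixed point is the Burg estimate. Then (\ref{Abound}) proves the lemma for B.

For LS, apply the same fixed point argument to
\[
\varphi\longmapsto\varphi+\Gamma_p^{-1}\Big(\frac1{n-p}\sum_{t>p}\Big\{W_{t-a,t}-\sum_b\varphi_bW_{t-a,t-b}\Big\}\Big)_{1\le a\le p}.
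\]
The vector in parentheses is bounded by (\ref{basic}). By the Gohberg-Semencul formula, $\Gamma_p^{-1}$ is a difference of two products of triangular Toeplitz matrices formed from the coefficients of $A$. Each factor is a bounded multiplication followed by a restriction, so $\Gamma_p^{-1}$ has norm $\lesssim1$ for both $q$.\qed

{\sc Proof of Theorem 4.\/} Put $\epsilon=(p/n)^{1/2}$ and ${\cal C}=[1,p]^2\cup[n-p+1,n]^2$. Both estimators depend on $W$ only through its entries in ${\cal C}$ and its diagonal sums of lag at most $p$. For $|h|\le p$, let $y_h$ be the average of $z_sz_t-\gamma_h$ over the pairs outside ${\cal C}$ with $s-t=h$. Let $y$ be the corresponding banded Toeplitz array, and let $d$ be the restriction of $zz'-\Gamma_n-y$ to ${\cal C}$. We may then replace $zz'$ by $\Gamma_n+y+d$.

Bounds below on random quantities that are polynomials in $z$, or norms of such polynomials, hold both in $L^{10}$ and with probability $1-O(n^{-10})$. For fixed $x$, the sum $\sum y_hx^h$ is a centred Gaussian quadratic form whose matrix has Frobenius norm $O(\epsilon)$, so it has exponential tails on that scale. By Bernstein's inequality for trigonometric polynomials, its supremum is controlled by $O(n)$ values of $x$. Likewise $\sup_x|\sum z_tx^t|\lesssim\sqrt m$ for a given block of $m$ consecutive observations. Hence
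\begin{equation}\label{yd}
\|y\|_\infty\lesssim\epsilon,\qquad\|d\|_\infty\lesssim\epsilon^2 .
\end{equation}

Let $\Delta(W)=L_{\rm LS}-L_{\rm B}$, and let $\Delta_m$ be the symmetric $m$-linear terms of its Taylor series at $\Gamma_n$. The series begins with $m=2$. By the lemma and Cauchy's estimates, for $m\le4$,
\begin{equation}\label{multi}
|\Delta_m(U_1,\dots,U_m)|\lesssim\|U_1\|_2\prod_{i>1}\|U_i\|_\infty ,
\end{equation}
and the remainder after $m=4$ is $\lesssim\|W-\Gamma_n\|_\infty^5$ on the ball of radius $r/2$. On Toeplitz arrays both estimators solve the Yule-Walker equations, so $\Delta_m(y,\dots,y)=0$. For large $K$ it follows that, with probability $1-O(n^{-10})$, both losses are below one and
\begin{equation}\label{P}
|\Delta-P|\lesssim\epsilon^5,\qquad P=2\Delta_2(y,d)+\Delta_2(d,d)+3\Delta_3(y,y,d).
\end{equation}

The first two terms of $P$ sum to $\Delta_2(y+d,y+d)$, which is the difference between the two values of $T'IT$. By (\ref{Abound}), $V^{-1}=\Phi'I\Phi$ has operator norm $\lesssim1$. By the first formula in (\ref{B}), $B$ has trace norm at most $\sup|D\log w|\sum_j\av{\mu_j\bar\mu_j}\le Cp$. Thus (\ref{trace}) gives $|\tr(V^{-1}\Xi B\Xi)-\Omega/n^2|\lesssim p^2/n^3$, and (\ref{linB}) gives
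\[
|\E\Delta_2(y+d,y+d)-G/n^2|\lesssim\epsilon^6 .
\]

For the cubic term, form $y^\circ$ from $y$ by omitting every summand with an index within $p+(\log n)^2$ of either end, keeping the divisors. Let $d^\circ$ be the restriction of $zz'-\Gamma_n$ to ${\cal C}$. As in (\ref{yd}), $\|y-y^\circ\|_\infty\lesssim\epsilon^2$ and $\|d-d^\circ\|_\infty\lesssim\epsilon^3$. Replacing $(y,y,d)$ by $(y^\circ,y^\circ,d^\circ)$ therefore changes $\Delta_3$ by $\lesssim\epsilon^5$. Since $d^\circ$ is centred, every term in the Isserlis expansion of $\E\Delta_3(y^\circ,y^\circ,d^\circ)$ contains an autocovariance of lag at least $(\log n)^2$. This expectation is thus smaller than any power of $1/n$, and
\begin{equation}\label{EP}
|\E P-G/n^2|\lesssim\epsilon^5 .
\end{equation}
By the Cauchy-Schwarz inequality, the event on which (\ref{P}) fails contributes $\lesssim n^{-5}$ to the expectations of $P$ and of the truncated losses. Since $G/n^2\ge c\epsilon^4$ and $\epsilon\le(\log n)^{-K/2}$, part (a) follows for large $K$.

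For (b), let a dot denote differentiation with respect to $z$ along a unit vector. By Parseval's identity and the bounds on $\sum z_tx^t$, uniformly in the direction,
\[
\|\dot y\|_2\lesssim n^{-1/2},\qquad\|\dot d\|_2\lesssim\sqrt p/n=\epsilon n^{-1/2}.
\]
Then (\ref{yd}) and (\ref{multi}) give $|\nabla P|\lesssim\epsilon^2n^{-1/2}$. The Gaussian Poincar\'e inequality, $\Var P\le(\sup w)\E|\nabla P|^2$, yields
\[
(\Var P)^{1/2}\lesssim\epsilon^2n^{-1/2}=\frac{p^2}{n^2}\cdot\frac{\sqrt n}p .
\]
Together with (\ref{P}), (\ref{EP}) and $G=p^2/2+O(p)$, this proves (b) for large $K$.\qed

For $p\ge(\log n)^2$ the series need not be a finite autoregression. Suppose it is stationary and Gaussian with $|\kappa_j|\le\rho^j$ for all $j$, as holds for some $\rho$ in any invertible ARMA model. The Kullback-Leibler divergence between the law of the sample and that of the AR($p$) model with the same $\gamma_0,\dots,\gamma_p$ is $O(n\rho^{2p})$. By Pinsker's inequality Theorem 4 still holds, with $L$ and $G$ computed from the best predictor of order $p$.

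\sect{5. CONCLUDING REMARKS}

In Gaussian autoregressions, the admissibility of the Burg estimator comes with a second-order gain in prediction accuracy. Since $\E L\sim p/n$ for a fixed model, least squares needs about $G/p$ additional observations to match it. The forward-backward estimator is a closer competitor. Theorem 3 shows that it is better than the Burg estimator when $H>G$, as with sharp peaks away from frequencies $0$ and $\pi$, and worse when $H<G$, as with sufficient overfitting.

The result concerns prediction and does not hold coefficient by coefficient. In the AR(2) model with $\phi_1=0$ we have $\mu_1=(1+\phi_2)x/(1-\phi_2x^2)$, and Theorems 1 and 2 give
\[
n^2\{\E\hat\phi_{1,\rm LS}^2-\E\hat\phi_{1,\rm B}^2\}\longrightarrow1+2\phi_2-\phi_2^2 .
\]
This is negative for $\phi_2<1-\sqrt2$, in agreement with the known displacement of sharp peaks. The corresponding limit for the mean-square errors of $\hat\phi_2$ is $2\phi_2^2$, and the two limits add to $(1+\phi_2)^2>0$. Equation (\ref{trace}) is the general form of this cancellation.

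We make no claim of uniformity as the roots approach the unit circle, or for non-normal innovations. In the AR(1) model the Burg linear part is that of least squares minus $\phi_1(z_n^2-z_1^2)/\{2(n-1)\gamma_0\}$. Large kurtosis increases the variance of this correction without changing its covariance with the least squares term, and so can reverse the ordering of the linear parts.

\sect{\bf REFERENCES}
\parindent 0pt

\hind BROERSEN, P. M. T. and WENSINK, H. E. (1993) On finite sample theory for autoregressive model order selection. {\it IEEE Trans. Signal Processing\/} {\bf 41,} 194--204.

\hind CHAMPERNOWNE, D. G. (1948) Sampling theory applied to autoregressive sequences. {\it J. R. Statist. Soc. B\/} {\bf 10,} 204--242.

\hind HAINZ, G. (1994) {\it The Asymptotic Properties of Burg Estimators.\/} Working paper, Universit\"at Heidelberg, doi:10.11588/heidok.00021333.

\hind HOSOYA, Y. (1979) High-order efficiency in the estimation of linear processes. {\it Ann. Statist.\/} {\bf 7,} 516--530.

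\hind MARPLE, L. (1980) A new autoregressive spectrum analysis algorithm. {\it IEEE Trans. Acoust. Speech Signal Processing\/} {\bf 28,} 441--454.

\hind NINNESS, B., HJALMARSSON, H. and GUSTAFSSON, F. (1999) The fundamental role of general orthonormal bases in system identification. {\it IEEE Trans. Automatic Control\/} {\bf 44,} 1384--1406.

\hind OCHI, Y. (1983) Asymptotic expansions for the distribution of an estimator in the first-order autoregressive process. {\it Journal of Time Series Analysis\/} {\bf 4,} 57--67.

\hind SWINGLER, D. N. (1980) Frequency errors in MEM processing. {\it IEEE Trans. Acoust. Speech Signal Processing\/} {\bf 28,} 257--259.

\hind TANIGUCHI, M. (1991) {\it Higher Order Asymptotic Theory for Time Series Analysis.\/} New York: Springer-Verlag.

\hind TJ\O STHEIM, D. and PAULSEN, J. (1983) Bias of some commonly-used time series estimates. {\it Biometrika\/} {\bf 70,} 389--399. Correction {\bf 71,} 656.

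\hind XIE, L.-L. and LJUNG, L. (2004) Variance expressions for spectra estimated using auto-regressions. {\it Journal of Econometrics\/} {\bf 118,} 247--256.

\hind ZHANG, Y. and MCLEOD, A. I. (2006) Computer algebra derivation of the bias of linear estimators of autoregressive models. {\it Journal of Time Series Analysis\/} {\bf 27,} 157--165. Preprint version: Computer algebra derivation of the bias of Burg estimators, arXiv:1611.01240.

\end{document}
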